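\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Ret}{\overline{\Phi}}

\begin{document}

\begin{center}
{\bf\LARGE RL is easier than regression: learning to control\\[3pt] diffusions without a function class}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Reinforcement learning (RL) for diffusions is known to be no harder than regression when a small function class approximates the value function. We show that it is strictly easier. Near-optimal control can be learned when the unknown functions are only bounded and measurable, a setting in which regression is impossible. For KL-regularized fine-tuning with running rewards, we characterize the sample complexity of every pre-trained Markov model and bound it by the model's number of slow modes. For a broad family of $d$-dimensional diffusion models, accuracy $\varepsilon$ takes $d^{\Theta(1/\varepsilon)}$ samples in high dimension. We also treat general control costs for an Ornstein--Uhlenbeck process with unknown measurable drift, running reward and terminal reward. An $\varepsilon$-optimal policy is computed from uncontrolled trajectories with $d^{\,\varepsilon^{-2-o(1)}}$ samples and time, and the power $2$ is optimal.
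\end{abstract}

\section{Introduction}

Steering a diffusion through its drift is the problem behind both reward fine-tuning of generative models~\cite{uehara} and path-integral control~\cite{kappen}. Its statistical theory has been measured against supervised learning. Mou~\cite{mou25} asked whether RL fine-tuning is harder than regression. For a transformed value function $f^*$ and a class $\mathcal F$, he proved an oracle inequality of the form
\begin{equation}\label{eq:oracle}
\|\widehat f_n-f^*\|\lesssim\inf_{f\in\mathcal F}\|f-f^*\|+\mathrm{complexity}_n(\mathcal F),
\end{equation}
and he later extended it to unknown dynamics~\cite{mou26}.

Such a bound is useful only if a small class that approximates the target is known. Regression cannot do without this knowledge, because no finite sample suffices to estimate an arbitrary bounded function. Matching regression therefore leaves a more basic question open:
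\begin{quote}
\emph{Does learning to control a diffusion require any structure in the unknown functions?}
\end{quote}
We show that boundedness is enough, and we determine the price of assuming nothing more.
\begin{itemize}
\item Any pre-trained Markov model with finitely many slow modes can be fine-tuned to an arbitrary bounded running reward. The number of reward observations is nearly linear in the number of slow modes, and otherwise polynomial in the inverse regularization and inverse accuracy (Theorem~\ref{thm:modes}).
\item For each pre-trained model we give nearly matching upper and lower bounds. We also show that the error of any regression method enters the regret multiplied by a factor that can be sent to zero (Theorem~\ref{thm:width}). For diffusion models the sample complexity is $d^{\Theta(1/\varepsilon)}$, and the lower bound holds for every data distribution (Theorem~\ref{thm:diffusion}).
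\item The dynamics need not be known, or even continuous. With an unknown bounded drift, unknown rewards and a general control cost, passive data suffice to evaluate all bounded feedback policies at once. For each fixed accuracy, a near-optimal policy is found in time polynomial in $d$, and the degree of the polynomial is essentially optimal (Theorem~\ref{thm:free}).
\end{itemize}
The common reason is that a controller with limited energy cannot steer a noisy process into the fine structure of a function. Its state distribution stays close to a finite-dimensional family that does not depend on the task. Only the averages of the unknown functions against this family have to be learned.

Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:main} states the results, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:discussion} describes their limits.

\paragraph{Notations:} We write $|\cdot|$ for the Euclidean norm. The symbols $\E$, $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and $\dist$ refer to the pre-trained law $P$ and to $L^2(P)$, unless stated otherwise; $\E$ also averages over the data. A step $h$ is always the reciprocal of an integer, with $t_j=jh$ and $I_j=[t_j,t_{j+1}]$. The constants $c,C>0$ may change between lines and never depend on $d$.

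We use two standard facts about functions of a standard Gaussian vector. First, $F$ is within squared $L^2$ distance $\E|\nabla F|^2/k$ of a polynomial of degree at most $k$. Second, such a polynomial $H$ satisfies $\|H\|_{L^4}^2\le3^k\|H\|_{L^2}^2$.

\subsection{Related work}

\paragraph{Continuous-time RL and fine-tuning:} The closest results are the oracle inequalities of~\cite{mou25,mou26}, which use convex classes of smooth functions. The examples in~\cite{mou25} improve on regression rates by observing the reward about $n^2$ times on each of $n$ trajectories. We need one noisy running reward per trajectory. Other recent analyses rely on regular coefficients or structured classes~\cite{bayraktar,blanchet,ma}, or on finite state spaces~\cite{liu}. We know of no earlier finite-sample guarantee for arbitrary measurable rewards and drifts.

\paragraph{Spectral methods and smoothing:} Spectral features have a long history in RL~\cite{mahadevan}, and \cite{ren} derives them from Gaussian transition noise. Testing residuals against density ratios is standard in off-policy evaluation~\cite{uhj}, where a class containing the ratios is assumed. Here the existence of such a class is proved. In fixed dimension, elliptic smoothing is known to improve nonparametric rates~\cite{lu}. Our polynomial estimators follow the low-degree algorithm of~\cite{lmn,kos}, and the comparison of spectra through Lipschitz maps follows~\cite{milman}.

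\paragraph{Probabilistic tools:} Lemma~\ref{lem:energy} adapts the forward--backward arguments of F\"ollmer~\cite{follmer} and Lyons--Zheng~\cite{lz}, which are related to the variance bound of Kipnis and Varadhan~\cite{kv}. The design in Theorem~\ref{thm:modes} is leverage-score sampling~\cite{cm}. Gaussian priors are a classical source of query lower bounds~\cite{heinrich}.

\section{Preliminaries}\label{sec:prelim}

The pre-trained model is a known law $P$ of a c\`adl\`ag Markov process $(X_t)_{t\in[0,1]}$ on a Polish space, with marginals $p_t$. Other horizons reduce to this one by rescaling. A \emph{reward} is any measurable function $r_t(x)$ with $|r|\le1$. Its return and centered return are
\[
\Phi_r=\int_0^1r_t(X_t)\,dt,\qquad\Ret_r=\Phi_r-\E[\Phi_r\mid X_0].
\]
A \emph{policy} is a path law $Q$ with initial law $p_0$. For $\alpha>0$ and $\lambda=1/\alpha$, the objective and the regret are
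\[
J_r(Q)=\E_Q\Phi_r-\alpha\KL(Q\|P),\qquad\Reg_r(Q)=\sup_{Q'}J_r(Q')-J_r(Q).
\]
For a diffusion, Girsanov's theorem turns this into the drift control problem of~\cite{mou25} with a running reward, which is how that paper models noisy feedback.

For a bounded path functional $F$, let $Q^F$ have density $e^{\lambda F}/\E[e^{\lambda F}\mid X_0]$. The Gibbs variational principle shows that $Q_r=Q^{\Phi_r}$ is optimal and that $\Reg_r(Q)=\alpha\KL(Q\|Q_r)$. Put $F_s=F+s(\Phi_r-F)$, $Q_s=Q^{F_s}$ and $\Psi(s)=\alpha\E\log\E[e^{\lambda F_s}\mid X_0]$. Then $\Reg_r(Q^F)=\Psi(1)-\Psi(0)-\Psi'(0)$, so Taylor's formula gives
\begin{equation}\label{eq:regret}
\Reg_r(Q^F)=\lambda\int_0^1(1-s)\,\E_{Q_s}\big[\mathrm{Var}_{Q_s}(\Phi_r-F\mid X_0)\big]\,ds .
\end{equation}
Neither side changes if $\Phi_r$ is replaced by $\Ret_r$.

\subsection{Observational model}

An observation at $(t,x)$ is a variable $Y\in[-1,1]$ with mean $r_t(x)$. In the \emph{passive} model, the learner sees independent paths from $P$, each with one observation at $(\tau,X_\tau)$ for an independent uniform time $\tau$. In the \emph{query} model, the learner chooses points adaptively and sees $r_t(x)$ exactly. Let $n_{\rm pas}(\varepsilon)$ and $n_{\rm qry}(\varepsilon)$ be the least numbers of observations that guarantee expected regret at most $\varepsilon$ for every reward and noise law. Since $P$ can be simulated, $n_{\rm qry}\le n_{\rm pas}$.

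\subsection{Two examples}

\begin{example}[Lipschitz samplers]\label{ex:lip}
Let $dX_t=b_t(X_t)dt+dB_t$ in $\R^d$, with $X_0\sim N(0,I)$, where $b$ is continuous, $C^1$ in $x$, and satisfies $\|\nabla b_t\|_{\rm op}\le L$.
\end{example}

\begin{example}[Score-based models]\label{ex:score}
Let $X_t=X_\star+W_{\sigma(t)}$. Here $X_\star\in\R^d$ has the data distribution, $W$ is an independent Brownian motion, and $\sigma\ge0$ is $C^1$ with $\sigma'<0$ on $[0,1]$. This is the reverse diffusion with the exact score. The variance-preserving version differs by a deterministic rescaling of the state, which does not change the learning problem.

We call the data \emph{$(M,L)$-regular} if their law is a mixture of $M$ images of $N(0,I_d)$ under $L$-Lipschitz maps. This allows separated modes, atoms and low-dimensional supports.
\end{example}

\subsection{Benchmark: regression without a function class}

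Write $\|f\|_\nu^2=\int_0^1\E f_t(X_t)^2dt$, and suppose that $\int_0^1p_t\,dt$ has no atoms. Split the state space into $m$ cells of equal mass, and let $r$ be an independent random sign on each cell. After $n$ exact queries, every estimate $\tilde r$ has $\E\|\tilde r-r\|_\nu^2\ge1-n/m$. Since $m$ is arbitrary, the minimax regression risk equals $1$ for every $n$. No method improves on the estimate $\tilde r=0$.

\section{Main results}\label{sec:main}

We begin with arbitrary Markov models, specialize to diffusion models, and then turn to unknown dynamics.

\subsection{Fine-tuning through slow modes}

Let $A_j=\E[\,\cdot\mid X_{t_j}]$, viewed as a projection on $L^2(P)$. Let $\cS_j$ be the spectral subspace of $A_jA_{j+1}A_j$ for the interval $(1/4,1]$. It consists of functions of $X_{t_j}$. Define the \emph{number of slow modes}
\[
N(h)=\max_j\dim\cS_j .
\]
It counts the canonical correlations between $X_{t_j}$ and $X_{t_{j+1}}$ that exceed $1/2$, and it depends only on $P$.

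Suppose $N(h)<\infty$. Let $\phi_j(x)\in\R^{N_j}$ list an orthonormal basis of $\cS_j$, and set
\[
M_j(r)=\frac1h\,\E\Big[\phi_j(X_{t_j})\phi_j(X_{t_j})^\top\int_{I_j}r_t(X_t)\,dt\Big].
\]
The algorithm estimates these matrices and nothing else about $r$.
\begin{enumerate}
\item For each $j$, draw $x$ with density $|\phi_j|^2/N_j$ relative to $p_{t_j}$. Run the model from $(t_j,x)$ to a uniform time in $I_j$, and take an observation $Y$ there. Let $\widehat M_j$ be the average of $m$ independent copies of $N_jY\phi_j(x)\phi_j(x)^\top/|\phi_j(x)|^2$.
\item Choose any reward $\hat r$ with $\|M_j(\hat r)-\widehat M_j\|_{\rm op}\le\sqrt h/2$ for all $j$. Return $Q_{\hat r}$.
\end{enumerate}

\begin{theorem}\label{thm:modes}
There is a universal constant $C$ with the following property. Let $\delta\in(0,1)$, and suppose that the total number of observations $m/h$ is at least $CN(h)h^{-2}\log\frac{2N(h)}{h\delta}$. For every reward $r$, with probability at least $1-\delta$, step 2 is feasible and its output satisfies
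\begin{align}
|\E_Q\Phi_{\hat r}-\E_Q\Phi_r|&\le\sqrt h\,\big(1+12\sqrt{\KL(Q\|P)}\big)\quad\text{for all policies }Q,\label{eq:uniform}\\
\Reg_r(Q_{\hat r})&\le C\lambda(1+\lambda)h.\label{eq:fast}
\end{align}
\end{theorem}
\noindent The proof is in Section~\ref{sec:pf1}.

The function $\hat r$ may be far from $r$ at almost every point, yet it evaluates every policy of moderate energy. Thus \eqref{eq:uniform} also covers constraints and costs for which there is no Cole--Hopf transform. If a cost is at least $\alpha\KL(Q\|P)$ and vanishes at $P$, any policy at least as good as $P$ has divergence at most $2\lambda$. Optimizing against $\hat r$ then loses $O(\sqrt{(1+\lambda)h})$. Note also that no factor $e^{\lambda}$ appears, although $dQ_r/dP$ can be that large.

\subsection{The sample complexity of a pre-trained model}

Let $D(\eta)$ be the least dimension of a subspace $\mathcal U\subset L^2(P)$ such that $\dist(\Ret_r,\mathcal U)^2\le\eta$ for all rewards $r$.

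\begin{theorem}\label{thm:width}
The following statements hold for every $P$, with constants that depend only on $\alpha$.
\begin{enumerate}
\item[(a)] For every $\varepsilon>0$,
\[
c\,\varepsilon D(C\varepsilon)\le n_{\rm qry}(\varepsilon)\le n_{\rm pas}(\varepsilon)\le\big\lceil C\varepsilon^{-1}D(c\varepsilon)\big\rceil .
\]
\item[(b)] We have $D(8h)\le N(h)/h$. Moreover, given any fixed reward $\tilde r$, one can construct from $n$ passive observations a policy $\widehat Q$ with
\begin{equation}\label{eq:product}
\E\,\Reg_r(\widehat Q)\le C\Big(h\,\|\tilde r-r\|_\nu^2+\frac{N(h)}{hn}\Big).
\end{equation}
\end{enumerate}
\end{theorem}
\noindent The proof is in Section~\ref{sec:pf2}. The policies it constructs may depend on the history.

By part (a), a model can be fine-tuned without assumptions exactly when its centered returns form a precompact set. Adaptivity and exact feedback save at most a factor of order $\varepsilon^{-2}$, after a constant change in the accuracy.

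Part (b) should be compared with~\eqref{eq:oracle}, since the regression error is now multiplied by $h$. Suppose that $N(h)$ is always finite. Let $\tilde r$ be fitted on a separate sample by any method with risk $\delta_n$, where $n\delta_n\to\infty$. Letting $h\to0$ slowly gives regret $o(\delta_n)$. Fine-tuning therefore beats every nonparametric regression rate.

\subsection{Sharp bounds for diffusion models}

\begin{theorem}\label{thm:diffusion}
Let $\varepsilon\le c$ and $d\ge2/\varepsilon$. The constants below depend only on $(\alpha,L,\sigma)$, and those in the bounds on $N(h)$ do not depend on $\alpha$.
\begin{enumerate}
\item[(a)] In Example~\ref{ex:lip}, $N(h)\le(2d)^{C/h}$ and $n_{\rm pas}(\varepsilon)\le d^{C/\varepsilon}$.
\item[(b)] In Example~\ref{ex:score} with $(M,L)$-regular data, $N(h)\le M\binom{2d+k}{k}$ for $k=\lceil C/h\rceil$, and $n_{\rm pas}(\varepsilon)\le M(\varepsilon d)^{C/\varepsilon}$.
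\item[(c)] In Example~\ref{ex:score} with any data distribution, $n_{\rm qry}(\varepsilon)\ge(\varepsilon d)^{c/\varepsilon}$.
\end{enumerate}
\end{theorem}
\noindent The proof is in Section~\ref{sec:pf3}. For regular data with $M\le(\varepsilon d)^{1/\varepsilon}$, the sample complexity is thus $(\varepsilon d)^{\Theta(1/\varepsilon)}$ in both observation models.

\subsection{Unknown dynamics and general costs}

Fix $U>0$, and consider the weak solution of
\begin{equation}\label{eq:free}
dX_t=\big(-X_t+\beta_t(X_t)+u_t(X_t)\big)dt+\sqrt2\,dB_t,\qquad X_0\sim N(0,I_d).
\end{equation}
The drift $\beta$, the running reward $r$ and a terminal reward $y$ are unknown. We assume only that they are measurable, with $|\beta|\le U$ and $|r|,|y|\le1$. A policy is now a measurable feedback with $|u|\le U$. A \emph{cost} is a known measurable function $\ell_t(x,a)$ that is continuous in $a$ and satisfies $|\ell|\le1$. The objective is
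\[
J_\ell(u)=\E\Big[y(X_1)+\int_0^1\big\{r_t(X_t)-\ell_t(X_t,u_t(X_t))\big\}dt\Big].
\]
The data are independent trajectories with $u=0$. Each records the states on a uniform time grid, a uniform random time with an observation of $r$ at that time, and an observation of $y(X_1)$. For running times, we charge unit cost for real arithmetic, random sampling, and maximizing $a\cdot p-\ell_t(x,a)$ over $|a|\le U$.

\begin{theorem}\label{thm:free}
For every $\zeta>0$ there are constants, depending only on $(U,\zeta)$, such that the following statements hold for $\varepsilon\le c$.
\begin{enumerate}
\item[(a)] Take $n=\lceil(2d)^{C\varepsilon^{-2-\zeta}}\rceil$ trajectories, on a suitable grid of at most $C\varepsilon^{-2-\zeta}$ times. From them one can construct a model $(\hat\beta,\hat r,\hat y)$ whose objective $\widehat J$ satisfies
\[
\E\sup_{\ell,u}|\widehat J_\ell(u)-J_\ell(u)|\le\varepsilon .
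\]
\item[(b)] For any cost, a policy with expected suboptimality at most $\varepsilon$ can be computed from these data in time polynomial in $n$.
\item[(c)] If $d\ge\varepsilon^{-4}$, every algorithm with expected suboptimality at most $\varepsilon$ needs $d^{\,c/\varepsilon^2}$ observations. This holds even if $\beta,r,\ell$ are known to vanish and $y$ is queried exactly and adaptively.
\end{enumerate}
\end{theorem}
\noindent The proof is in Section~\ref{sec:pf4}. None of $\beta,r,y$ can be estimated uniformly in $L^2$. The theorem has no approximation term, and it assumes neither realizability, Bellman completeness nor coverage.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:modes}}\label{sec:pf1}

For a policy $Q\ll P$, let $\psi_j^2$ be the density, relative to $P$, of the law of the segment $X_{I_j}=(X_t)_{t\in I_j}$, with $\psi_j\ge0$. For $G\in L^2(Q)$, let $g_j=\E_Q[G\mid X_{I_j}]$. The key fact is that these functions are close to slow modes.

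\begin{lemma}\label{lem:energy}
\begin{enumerate}
\item[(a)] For every $Q\ll P$, $\ \sum_j\dist(\psi_j,\cS_j)^2\le8\KL(Q\|P)$.
\item[(b)] If $Q=P$, then $\sum_j\dist(g_j,\cS_j)^2\le8\E G^2$.
\item[(c)] If $Q=Q_{r'}$ for a reward $r'$, then $\sum_j\dist(g_j\psi_j,\cS_j)^2\le256(1+\lambda)\E_QG^2$.
\end{enumerate}
\end{lemma}
\noindent We prove this lemma in Section~\ref{sec:energy}, and first deduce the theorem.

Each matrix averaged in step 1 has mean $M_j(r)$, norm at most $N_j$, and second moment at most $N_jI$. The matrix Bernstein inequality~\cite{tropp} bounds the probability of a deviation $s\le1$ in operator norm by $2N_je^{-cms^2/N_j}$. Hence, with probability $1-\delta$, we have $\|\widehat M_j-M_j(r)\|_{\rm op}\le\sqrt h/2$ for all $j$. On this event $r$ is feasible in step 2, and $\|M_j(r-\hat r)\|_{\rm op}\le\sqrt h$.

Let $\Delta_j=\int_{I_j}(r-\hat r)_t(X_t)dt$ and $\Delta=\sum_j\Delta_j$, so that $|\Delta_j|\le2h$. For $F,F'\in L^2(P)$, replace both functions by their projections on $\cS_j$. This gives
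\begin{equation}\label{eq:bilinear}
|\E[FF'\Delta_j]|\le h^{3/2}\|F\|\|F'\|+2h\big\{\dist(F,\cS_j)\|F'\|+\|F\|\dist(F',\cS_j)\big\}.
\end{equation}
Take $F=F'=\psi_j$, which has norm one, and sum over the $1/h$ intervals. The Cauchy--Schwarz inequality and Lemma~\ref{lem:energy}(a) give $|\E_Q\Delta|\le\sqrt h+4\sqrt{8h\KL(Q\|P)}$. This proves~\eqref{eq:uniform}.

Now let $Q=Q_{r'}$ with $r'=\hat r+s(r-\hat r)$ and $s\in[0,1]$, so that $\KL(Q\|P)\le2\lambda$. Put $G=\Delta-\E_Q[\Delta\mid X_0]$ and $V=\E_QG^2$. Then
\[
V=\sum_j\E_Q[G\Delta_j]=\sum_j\E[(g_j\psi_j)\,\psi_j\,\Delta_j],\qquad\|g_j\psi_j\|^2\le V .
\]
By \eqref{eq:bilinear} and parts (a) and (c) of Lemma~\ref{lem:energy},
\[
V\le\sqrt{hV}+2\sqrt h\,\big\{16\sqrt{(1+\lambda)V}+4\sqrt{\lambda V}\big\}.
\]
Thus $V\le C(1+\lambda)h$ for every $s$. Substituting into~\eqref{eq:regret} with $F=\Phi_{\hat r}$ proves~\eqref{eq:fast}.\qed

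\subsubsection{Proof of Lemma~\ref{lem:energy}}\label{sec:energy}

\emph{Reduction to the two endpoints.} Let $F\in L^2(P)$, $a=\|F-A_jF\|$ and $b=\|F-A_{j+1}F\|$. By the definition of $\cS_j$,
\[
\tfrac34\dist(A_jF,\cS_j)^2\le\langle A_jF,(I-A_jA_{j+1}A_j)A_jF\rangle=\|(I-A_{j+1})A_jF\|^2\le(a+b)^2 .
\]
Consequently,
\begin{equation}\label{eq:ends}
\dist(F,\cS_j)^2=a^2+\dist(A_jF,\cS_j)^2\le4(a^2+b^2).
\end{equation}
It suffices to approximate each function in the lemma by a function of $X_{t_j}$, and separately by a function of $X_{t_{j+1}}$. We treat the left endpoint. The Markov property is symmetric in time, so the same argument with the reversed filtration treats the right endpoint.

Let $\mathcal F_j=\sigma(X_t:t\le t_j)$. Let $(\psi_j^-)^2$ be the density of $X_{t_j}$ under $Q$ relative to $P$, and let $g_j^-=\E_Q[G\mid X_{t_j}]$. Let $H_j$ be the squared Hellinger distance $\int(\sqrt{dQ}-\sqrt{dP})^2$ between the two conditional laws of $X_{I_j}$ given $X_{t_j}$. It is a function of $X_{t_j}$, bounded by the corresponding KL divergence.

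\emph{Part (a).} We have $\|\psi_j-\psi_j^-\|^2=\E_QH_j$. Since $P$ is Markov and the divergence is convex, the expected divergence can only increase when we condition on $\mathcal F_j$ in place of $X_{t_j}$. The chain rule then gives $\sum_j\E_QH_j\le\KL(Q\|P)$. Now apply~\eqref{eq:ends}.

\emph{Part (b).} Suppose that $Q$ is Markov, and let $m_j=\E_Q[G\mid\mathcal F_j]$. The Markov property gives $\E_Q[m_j\mid X_{I_j}]=g_j^-$. Hence $g_j-g_j^-=\E_Q[m_{j+1}-m_j\mid X_{I_j}]$, and
\begin{equation}\label{eq:mart}
\sum_j\E_Q(g_j-g_j^-)^2\le\E_QG^2 .
\end{equation}
Take $Q=P$ and apply~\eqref{eq:ends}.

\emph{Part (c).} For each $t$, the log-density of $Q$ is a function of the path up to $t$ plus a function of the path after $t$, each bounded by $2\lambda$. So $Q$ is Markov. Moreover, given $X_t$, its conditional laws of the past and of the future have densities at most $e^{4\lambda}$ relative to those of $P$. By the chain rule,
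\[
\E_Q\Big[\sum_{i\ge j}H_i\,\Big|\,\mathcal F_j\Big]\le4\lambda .
\]
Put $s_j=\max_{i\le j}m_i^2$ and $s_{-1}=0$. Jensen's inequality, summation by parts and Doob's inequality give
\[
\sum_j\E_Q[(g_j^-)^2H_j]\le\sum_j\E_Q[s_jH_j]=\sum_j\E_Q\Big[(s_j-s_{j-1})\sum_{i\ge j}H_i\Big]\le16\lambda\,\E_QG^2 .
\]
Finally, write
\[
g_j\psi_j-g_j^-\psi_j^-=(g_j-g_j^-)\psi_j+g_j^-(\psi_j-\psi_j^-).
\]
The two terms have squared norms $\E_Q(g_j-g_j^-)^2$ and $\E_Q[(g_j^-)^2H_j]$. Together with~\eqref{eq:mart}, this yields $\sum_j\|g_j\psi_j-g_j^-\psi_j^-\|^2\le(2+32\lambda)\E_QG^2$. Applying~\eqref{eq:ends} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:width}}\label{sec:pf2}

\paragraph{Upper bounds:} Let $\mathcal U$ be a space of functionals with zero mean given $X_0$, with orthonormal basis $e_1,\dots,e_N$. Let $\hat c_i$ be the sample mean of $(Y-\tilde r_\tau(X_\tau))e_i(X)$. It has mean $\langle\Ret_{r-\tilde r},e_i\rangle$ and variance at most $4/n$.

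Let $F$ be $\Ret_{\tilde r}+\sum_i\hat c_ie_i$ clipped to $[-2,2]$. Clipping does not increase the distance to $\Ret_r$. The measures in~\eqref{eq:regret} have density at most $e^{4\lambda}$, so
\begin{equation}\label{eq:linear}
\E\,\Reg_r(Q^F)\le\tfrac\lambda2e^{4\lambda}\big\{\dist(\Ret_{r-\tilde r},\mathcal U)^2+4N/n\big\}.
\end{equation}
By projection, the space defining $D(\eta)$ may be taken to have zero mean given $X_0$. Choosing $\tilde r=0$ proves the upper bound in (a).

For (b), let $\mathcal K$ be the space of $f$ with $\|f\|_\nu<\infty$ such that $\Delta_j=\int_{I_j}f_t(X_t)dt$ is orthogonal to $\cS_j$ for every $j$. Its codimension is at most $N(h)/h$. For $f\in\mathcal K$, apply Lemma~\ref{lem:energy}(b) to $G=\Ret_f$. Since $\sum_j\|\Delta_j\|^2\le h\|f\|_\nu^2$,
\[
\|G\|^2=\sum_j\E[g_j\Delta_j]\le\sum_j\dist(g_j,\cS_j)\|\Delta_j\|\le\sqrt{8h}\,\|G\|\,\|f\|_\nu .
\]
Therefore $\mathcal U=\{\Ret_f:f\perp\mathcal K\}$ satisfies $\dist(\Ret_f,\mathcal U)^2\le8h\|f\|_\nu^2$ for every $f$. This bounds $D(8h)$, and \eqref{eq:linear} gives~\eqref{eq:product}.

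\paragraph{Lower bound:} The following prior hides many Gaussian coordinates in one bounded function.

\begin{lemma}\label{lem:prior}
Let $z\mapsto a(z)$ take values in a Euclidean unit sphere, let $\xi$ be standard Gaussian, and put $f(z)=\sin(\xi\cdot a(z))$. Then $\E[\xi f(z)]=e^{-1/2}a(z)$. After $n$ adaptive queries to $\xi\cdot a(z)$, the posterior of $\xi$ is Gaussian, and its mean $\mu$ satisfies $\E|\mu|^2\le n$.
\end{lemma}
\begin{proof}
The first claim is Gaussian integration by parts. For the second, orthogonalize the queried directions in order. Each query reveals at most one new coordinate of $\xi$, along a direction determined by the past. Given the past, that coordinate is standard normal, and the component of $\xi$ orthogonal to the revealed directions remains standard Gaussian.
\end{proof}

Let $1\le N\le D(\eta)$ be an integer. We can choose rewards $r_1,\dots,r_N$ in turn so that each $\Ret_{r_i}$ is at distance more than $\sqrt\eta$ from the span of the earlier ones. Their Gram--Schmidt basis satisfies $\langle\Ret_{r_i},e_i\rangle\ge\sq\eta^{\vphantom{1}}$, that is, $\langle\Ret_{r_i},e_i\rangle^2\ge\eta$ with a positive inner product. Set $a_i=r_i/\sqrt N$ and $a_0=(1-\sum_{i\ge1}a_i^2)^{1/2}$. Draw $r=\sin(\xi\cdot a)$, and let each query reveal $\xi\cdot a$.

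Let $\widehat Q$ be the output of an algorithm. We may assume $\widehat Q\ll P$, since the regret is otherwise infinite. Clip $\alpha\log(d\widehat Q/dP)$ to $[-2,2]$, subtract its mean given $X_0$, and call the result $F$. Then $\|F\|\le2$, and the same operation applied to $Q_r$ gives $\Ret_r$. The clipped map $s\mapsto2\alpha\log s$ is $2\alpha e^\lambda$-Lipschitz, and the KL divergence dominates the squared Hellinger distance. Hence
\[
\|F-\Ret_r\|^2\le4\alpha e^{2\lambda}\,\Reg_r(\widehat Q).
\]
Test against $T=\sum_{i\ge1}\xi_ie_i$. We have $\E\|T\|^2=N$, and Lemma~\ref{lem:prior} gives
\[
\E\langle\Ret_r,T\rangle\ge\sqrt{N\eta/e},\qquad\E\langle F,T\rangle=\E\Big\langle F,\sum_{i\ge1}\mu_ie_i\Big\rangle\le2\sqrt n .
\]
By the Cauchy--Schwarz inequality, $(\E\|F-\Ret_r\|^2)^{1/2}\ge\sqrt{\eta/e}-2\sqrt{n/N}$. If $n\le\eta N/(16e)$, the expected regret is at least $\lambda e^{-2\lambda}\eta/(16e)$. Taking $\eta=C\varepsilon$ finishes the proof.\qed

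\subsection{Proof of Theorem~\ref{thm:diffusion}}\label{sec:pf3}

Let $T$ be either of the two conditional expectation operators between $X_{t_j}$ and $X_{t_{j+1}}$. They are adjoint, so the spectral subspace of $T^*T$ for $(1/4,1]$ has dimension $\dim\cS_j$. Suppose that a space $\mathcal V$, possibly on a larger probability space, satisfies
\begin{equation}\label{eq:crit}
\dist(T\varphi,\mathcal V)\le\|\varphi\|/2
\end{equation}
for a dense set of $\varphi$. Then $\dim\cS_j\le\dim\mathcal V$. Otherwise that spectral subspace would contain $\varphi\ne0$ with $T\varphi\perp\mathcal V$ and $\|T\varphi\|>\|\varphi\|/2$.

\paragraph{Part (a):} Let $f(x)=\E[\varphi(X_{t_{j+1}})\mid X_{t_j}=x]$ for $\varphi\in C_b^1$. Let $\Gamma_{s,t}$ be the Jacobian of the flow, so that $\|\Gamma_{s,t}\|_{\rm op}\le e^L$. The Bismut formula~\cite{el} states that
\[
\nabla f(x)=h^{-1}\E\Big[\varphi(X_{t_{j+1}})\int_{I_j}\Gamma_{t_j,t}^\top\,dB_t\,\Big|\,X_{t_j}=x\Big].
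\]
Testing against unit vectors gives $\E|\nabla f(X_{t_j})|^2\le e^{2L}\|\varphi\|^2/h$.

The Malliavin derivative of $F=f(X_{t_j})$ at time $s\le t_j$ is $\Gamma_{s,t_j}^\top\nabla f$, and its gradient in $X_0$ is $\Gamma_{0,t_j}^\top\nabla f$. Both are bounded by $e^L|\nabla f|$, and the first is $Le^L|\nabla f|$-Lipschitz in $s$. Split $[0,t_j]$ into $k$ equal intervals. Let $\mathcal G$ be generated by $X_0$ and the $k$ Brownian increments. The Gaussian Poincar\'e inequality in the remaining directions gives
\[
\|F-\E[F\mid\mathcal G]\|^2\le(Le^L/k)^2\,\E|\nabla f|^2 .
\]
Also, $\E[F\mid\mathcal G]$ is a function of at most $(k+1)d$ standard Gaussians, with mean squared gradient at most $2e^{2L}\E|\nabla f|^2$. So $F$ is within squared distance $C\|\varphi\|^2/(kh)$ of the polynomials of degree at most $k$ in these variables. Condition~\eqref{eq:crit} holds for $k=\lceil4C/h\rceil$, and
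\[
N(h)\le\binom{(k+1)d+k}{k}\le\big(e(2d+1)\big)^k .
\]
Theorem~\ref{thm:width} with $h\asymp\varepsilon$ gives the sample bound.

\paragraph{Part (b):} Given $X_{t_{j+1}}=x$, the state $X_{t_j}$ has law $N(x,vI)$ with $v\ge ch$. For bounded $\varphi$, the function $f(x)=\E\varphi(x+\sqrt v\xi)$ has gradient $v^{-1/2}\E[\xi\,\varphi(x+\sqrt v\xi)]$. Hence $\E|\nabla f(X_{t_{j+1}})|^2\le\|\varphi\|^2/v$.

Given the mixture label, $X_{t_{j+1}}$ is a $(L^2+\sigma(0))^{1/2}$-Lipschitz function of $2d$ standard Gaussians. Let $\mathcal V$ consist of the functions that are, for each label, polynomials of degree at most $k$ in these Gaussians. Then~\eqref{eq:crit} holds for $k=\lceil C/h\rceil$, and
\[
\dim\mathcal V\le M\binom{2d+k}{k}\le M\big(e(1+2d/k)\big)^k .
\]
Theorem~\ref{thm:width} again gives the sample bound.

\paragraph{Part (c):} Given $\mathcal C=\sigma(X_\star,X_0)$, the $d$ coordinate paths are independent time-changed Brownian bridges. Their variance is at least some $v_0>0$ for $t\in[1/3,2/3]$. Fix $\omega$ with $e^{-\omega^2v_0}\le1/2$. For a set $S$ of $k$ coordinates, define
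\[
\chi_S(x)=\exp\Big(\mathrm i\omega\sum_{i\in S}x_i\Big),\qquad F_S=\int_{1/3}^{2/3}\chi_S(X_t)\,dt .
\]
The real and imaginary parts of $F_S$ are returns. Whatever the data distribution,
\[
\|F_S\|^2=\iint_{[1/3,2/3]^2}e^{-k\omega^2|\sigma(t)-\sigma(s)|/2}\,ds\,dt\ge2c_0/k .
\]

Take the Hoeffding decomposition with respect to the coordinate paths, conditionally on $\mathcal C$. Let $\Pi$ project on the components that involve more than $k/4$ coordinates. It annihilates functions of $X_0$. Each factor of $\chi_S(X_t)$ has modulus one and conditional variance $q_t\ge1/2$. Therefore
\[
\|(I-\Pi)\chi_S(X_t)\|^2=\mathbb P\big(\mathrm{Bin}(k,q_t)\le k/4\big)\le e^{-k/8},
\]
and $\|\Pi F_S\|^2\ge c_0/k$ for large $k$. Moreover, $\Pi F_S\perp\Pi F_{S'}$ whenever $|S\cap S'|\le k/4$. A given $S$ violates this condition with at most a fraction $2^k(k/d)^{k/4}$ of all sets $S'$. Greedy selection thus produces $m\ge(d/16k)^{k/4}$ orthogonal vectors $\Pi F_S$.

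Let $\mathcal U$ attain $D(\eta)$, where $\eta\le c_0/(4k)$. The complexification of $\Pi\mathcal U$ is within squared distance $2\eta\le\|\Pi F_S\|^2/2$ of each $\Pi F_S$. The squared projections of orthonormal vectors on a space sum to at most its dimension, so $D(\eta)\ge m/2$. Apply Theorem~\ref{thm:width}(a) with $k=\lfloor c_1/\varepsilon\rfloor$ for a small $c_1\le1/16$. For small $\varepsilon$, it gives $n_{\rm qry}(\varepsilon)\ge c\varepsilon(\varepsilon d)^{k/4}\ge(\varepsilon d)^{c/\varepsilon}$.\qed

\subsection{Proof of Theorem~\ref{thm:free}}\label{sec:pf4}

In this section, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\gamma)$ with $\gamma=N(0,I_d)$. Let $P_t$ be the Ornstein--Uhlenbeck semigroup, and let $Z$ be the stationary process, so that $Z$ solves~\eqref{eq:free} with $\beta+u=0$. Fix $\theta\in(0,1/8)$ with $2/(1-6\theta)\le2+\zeta$. Let $h=1/k$ be small, and let $\Pi$ project on polynomials of degree at most $k$.

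For a feedback $w=\beta+u$ with $|w|\le2U$, write $\E^w$ for the corresponding expectation and $\rho_t^w$ for the density of $X_t$ relative to $\gamma$. Girsanov's theorem and Jensen's inequality give
\begin{equation}\label{eq:moments}
\int(\rho_t^w)^q\,d\gamma\le C_q\qquad\text{for every real }q .
\end{equation}

Let $G_t(x,p)$ be measurable and $2U$-Lipschitz in $p$, with $|G_t(x,0)|\le2$. For a terminal reward $y$, define
\[
\cA(p)_t=\nabla P_{1-t}y+\int_t^1\nabla P_{\tau-t}\big[G_\tau(\cdot,p_\tau(\cdot))\big]\,d\tau .
\]
The operator $\nabla P_a$ has norm at most $a^{-1/2}$ on both $L^\infty$ and $L^2(\gamma)$. Hence $\cA$ has Lipschitz constant $O(U/\sqrt K)$ in each of the norms
\begin{equation}\label{eq:norms}
\sup_te^{Kt}\sqrt{1-t}\,\|p_t\|_\infty\qquad\text{and}\qquad\int_0^1e^{Kt}\|p_t\|\,dt .
\end{equation}
Fix $K$ so that this constant is at most $1/4$. Then $\cA$ has a fixed point $p$ with $|p_t|\le C(1-t)^{-1/2}$.

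Apply It\^o's formula to each semigroup term. It shows that the bounded variable $y(Z_1)+\int G_t\,dt$ equals a function of $Z_0$ plus $\sqrt2\int p_t(Z_t)\cdot dB_t$. In particular, $\int|p_t|^2dt$ has all moments. By Girsanov's theorem,
\begin{equation}\label{eq:verify}
\E^w\Big[y(X_1)+\int_0^1\big\{G_t(\cdot,p_t)-w_t\cdot p_t\big\}(X_t)\,dt\Big]\quad\text{does not depend on }w .
\end{equation}

\begin{lemma}\label{lem:regular}
Let $w$ and $p$ be as above. For $F=\rho^w$ and $t\in I_j$,
\[
\big(\E|F_t(Z_t)-F_{t_j}(Z_{t_j})|^2\big)^{1/2}+\|F_t-\Pi F_{t_j}\|\le Ch^{1/2-2\theta}.
\]
For $F=p$ and $F=\rho^wp$, the same bound holds for $j\le k-2$, with an additional factor $(1-t_{j+1})^{-1}$.
\end{lemma}
\noindent This lemma is proved in Section~\ref{sec:regular}.

\paragraph{Part (a), stability:} For $f\in\{\beta,r\}$, put $\bar f_j=h^{-1}\int_{I_j}P_{t-t_j}f_t\,dt$. Also put $\bar y_k=y$. For a model $(\hat\beta,\hat r,\hat y)$ obeying the same bounds as the true one, let $\delta_j^f=\|\Pi(\overline{f-\hat f})_j\|$.

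Fix $(\ell,u)$. Let $p$ be the fixed point for $\hat y$ and $G=\hat r-\ell(\cdot,u)+(\hat\beta+u)\cdot p$, and let $\rho=\rho^{\beta+u}$. Comparing $w=\beta+u$ with $w=\hat\beta+u$ in~\eqref{eq:verify} gives
\[
J_\ell(u)-\widehat J_\ell(u)=\langle y-\hat y,\rho_1\rangle+\int_0^1\big\{\langle r_t-\hat r_t,\rho_t\rangle+\langle\beta_t-\hat\beta_t,\rho_tp_t\rangle\big\}dt .
\]
The last interval contributes $O(\sqrt h)$ to the integral. On each other interval $I_j$, write the inner products as expectations at $Z_t$. For $F=\rho$ and $F=\rho p$, replace $F_t(Z_t)$ by $(\Pi F_{t_j})(Z_{t_j})$. Also replace $\rho_1$ by $\Pi\rho_1$. Lemma~\ref{lem:regular} bounds the total error by $Ch^{1/2-2\theta}\log k$. Since $\|\rho_tp_t\|\le C(1-t)^{-1/2}$, we obtain
\begin{equation}\label{eq:stable}
\sup_{\ell,u}|J_\ell(u)-\widehat J_\ell(u)|\le Ch^{1/2-3\theta}+C\delta_k^y+Ch\sum_{j<k}\Big(\delta_j^r+\frac{\delta_j^\beta}{\sqrt{1-t_j}}\Big).
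\end{equation}

\paragraph{Part (a), estimation:} Split the data into two halves, each of size at least $dk^3\,3^k(d+1)^k$. Let $H$ range over the orthonormal Hermite polynomials of degree at most $k$. There are at most $(d+1)^k$ of them. By~\eqref{eq:moments}, the uncontrolled process satisfies $\E H(X_t)^2\le C3^k$.

Write $\rho_j=\rho_{t_j}^\beta$. On the first half, estimate the coefficients of $\Pi\rho_j$ by the sample means of $H(X_{t_j})$. By Lemma~\ref{lem:regular}, the resulting polynomial satisfies $\E\|\hat\rho_j-\rho_j\|\le Ch^{1/2-2\theta}$. Set $W_j=1/\max(\hat\rho_j,h^\theta)$. The negative moments in~\eqref{eq:moments} give
\[
\E\|W_j\rho_j-1\|\le h^{-\theta}\E\|\hat\rho_j-\rho_j\|+\gamma(\rho_j<h^\theta)^{1/2}\le Ch^{1/2-3\theta}.
\]
For $f=\beta,r,y$ respectively, let $O_j$ be
\[
h^{-1}(e^hX_{t_{j+1}}-X_{t_j}),\qquad h^{-1}Y\mathbf 1\{\tau\in I_j\},\qquad\text{the terminal observation (with }j=k).
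\]
Given $X_{t_j}$, Pinsker's inequality shows that the uncontrolled path on $I_j$ is within total variation $C\sqrt h$ of the Ornstein--Uhlenbeck path. So, uniformly in the state,
\[
\big|\E[O_j\mid X_{t_j}]-\bar f_j(X_{t_j})\big|\le C\sqrt h,\qquad\E[|O_j|^2\mid X_{t_j}]\le Cdk .
\]
On the second half, let $z_j$ be the polynomial whose coefficients are the sample means of $O_jW_j(X_{t_j})H(X_{t_j})$. Given the first half, its mean is $\Pi\big(W_j\rho_j(\bar f_j+O(\sqrt h))\big)$, and its total variance is at most $Ch$. Thus $\E\|z_j-\Pi\bar f_j\|\le Ch^{1/2-3\theta}$.

On $I_j$, choose $\hat f$ to minimize $\|\Pi\bar g_j-z_j\|^2$ to within $Ch$, among functions $g$ obeying the same bound as $f$. The true $f$ is a candidate, so $\E\delta_j^f\le Ch^{1/2-3\theta}$. By~\eqref{eq:stable}, the choice $k=\lceil C\varepsilon^{-2/(1-6\theta)}\rceil$ proves (a).

\paragraph{Part (b):} All Hermite coefficients below are space--time Gaussian integrals of explicit functions, with second moments polynomial in $n$. Monte Carlo sampling therefore computes each required polynomial to $L^2$ accuracy $h$ in polynomial time, with total failure probability at most $h$.

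To find $\hat f$, run $k$ Frank--Wolfe steps. Consider a squared Euclidean distance on a convex set of bounded diameter. After $k$ steps with gradient errors $O(h)$, the objective is within $O(1/k+h)$ of its minimum~\cite{jaggi}. The linear subproblem is explicit: $\langle\varphi,\Pi\bar g_j\rangle$ is maximized by taking $g_t$ of maximal length in the direction of $P_{t-t_j}\Pi\varphi$. For the terminal reward, the maximizer is the sign of $\Pi\varphi$.

To plan, let $\cA$ correspond to $\hat y$ and
\[
G_t(x,p)=\hat r_t(x)+\hat\beta_t(x)\cdot p+\max_{|a|\le U}\{a\cdot p-\ell_t(x,a)\},
\]
and let $p^*$ be its fixed point. Let $\overline\Pi$ apply $\Pi$ and then average over each $I_j$. In the second norm of~\eqref{eq:norms}, $\overline\Pi$ has norm at most $e^{Kh}\le2$, so $\overline\Pi\cA$ is a $1/2$-contraction. By Lemma~\ref{lem:regular}, $p^*-\overline\Pi p^*$ has norm at most $Ch^{1/2-3\theta}$. Starting from zero, $O(\log k)$ inexact iterations therefore give $\tilde p$ with $\int\|\tilde p_t-p_t^*\|dt\le Ch^{1/2-3\theta}$.

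Let $\hat u_t(x)$ be a measurable maximizer of $a\cdot\tilde p_t(x)-\ell_t(x,a)$. By~\eqref{eq:verify}, $\widehat J_\ell(u)$ equals a constant minus the expected integral of
\[
\max_a\{a\cdot p^*-\ell(\cdot,a)\}-\{u\cdot p^*-\ell(\cdot,u)\}.
\]
This quantity is nonnegative for every $u$, and it is at most $2U|\tilde p-p^*|$ for $\hat u$. By~\eqref{eq:moments}, $\hat u$ is $Ch^{1/2-3\theta}$-optimal for $\widehat J_\ell$. The uniform bound from part (a) transfers this to $J_\ell$.

\paragraph{Part (c):} Let $\mathsf N$ be the standard normal distribution function, and let $\chi(s)=e^{2\pi\mathrm i\mathsf N(s)}$. For each of the $N=\binom dk$ sets $S$ of $k$ coordinates, put $\chi_S(x)=\prod_{i\in S}\chi(x_i)$. The real and imaginary parts of these functions are mutually orthogonal, each with squared norm $1/2$. Let $a(x)$ list them, divided by $\sqrt N$, so that $|a(x)|=1$. Draw $y=\sin(\xi\cdot a)$.

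By Lemma~\ref{lem:prior}, after $n$ queries the posterior mean of $y(x)$ has absolute value at most $|\mu\cdot a(x)|$. Its expected squared norm is thus at most $n/(2N)$. Since $J_0(u)=\langle y,\rho_1^u\rangle$, the learner's expected value is at most $C\sqrt{n/N}$.

Now consider the policy that knows $y$. It pushes with strength $U$ in the direction of $\nabla P_\tau y$ when $\tau=1-t\in[1/k,2/k]$, and does nothing otherwise. Its law is within total variation $U/\sqrt k$ of that of $Z$. Also, $|\nabla P_\tau y|\le\sqrt k$ on this interval. By~\eqref{eq:verify} with $G=0$, its value is at least
\[
\int y\,d\gamma+U\int_{1/k}^{2/k}\Big(\frac{\|\nabla P_\tau y\|^2}{\sqrt k}-U\Big)d\tau .
\]
The first term has prior mean zero. Bessel's inequality in $\xi$ and Lemma~\ref{lem:prior} give $\E\|\nabla P_\tau y\|^2\ge e^{-1}\|\nabla P_\tau\chi_S\|^2$. Since $\chi$ has mean zero and norm one, the Poincar\'e and Jensen inequalities give
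\[
\|\nabla P_\tau\chi_S\|^2=k\|(P_\tau\chi)'\|^2\|P_\tau\chi\|^{2k-2}\ge k\|P_\tau\chi\|^{2k}\ge ke^{-2k\tau\|\chi'\|^2}\ge ck .
\]
For large $k$, the expected suboptimality is therefore at least $c/\sqrt k-C\sqrt{n/N}$. Choose $k=\lfloor c_1/\varepsilon^2\rfloor$ with $c_1$ small. Accuracy $\varepsilon$ then forces $n\ge c\varepsilon^2\binom dk$. As $d\ge\varepsilon^{-4}\ge k^2$, this is at least $c\varepsilon^2d^{k/2}\ge d^{\,c/\varepsilon^2}$.\qed

\subsubsection{Proof of Lemma~\ref{lem:regular}}\label{sec:regular}

Let $F_l$ and $F'_l$ be the Hermite components of degree $l$ of two functions $F$ and $F'$. Then
\begin{equation}\label{eq:hermite}
\E|F(Z_0)-F'(Z_s)|^2=\sum_l\Big\{e^{-ls}\|F_l-F'_l\|^2+(1-e^{-ls})\big(\|F_l\|^2+\|F'_l\|^2\big)\Big\}.
\end{equation}
The right side is at least $\|F-F'\|^2/2$. When $s=h$, it is also at least $\|F-\Pi F\|^2/2$. So it suffices to bound the first term in the lemma, uniformly over $t\in I_j$. We call this term the increment.

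Let $K_a$ be $\nabla P_a$ or its adjoint. It maps between Hermite degrees $l$ and $l-1$ with norm at most $\sqrt l\,e^{-la}$, and it depends on $a$ only through the factor $e^{-la}$. For $s\le h$, \eqref{eq:hermite} gives
\begin{equation}\label{eq:kernel}
\E|K_ag(Z_0)-K_{a+s}g(Z_s)|^2\le3\sup_l\big\{\min(1,lh)\,le^{-2la}\big\}\|g\|^2\le C\min\Big(\frac1a,\frac h{a^2}\Big)\|g\|^2 .
\end{equation}
By reversibility, the same bound holds with $Z_0$ and $Z_s$ exchanged.

Applying~\eqref{eq:verify} on $[0,t]$ with $G=0$ shows that
\[
\rho_t^w=1+\int_0^t(\nabla P_{t-\tau})^*(w_\tau\rho_\tau^w)\,d\tau .
\]
The part of this integral over $[t_j,t]$ has norm $O(\sqrt h)$. For the rest, use \eqref{eq:kernel} and Minkowski's inequality. The increment of $\rho^w$ is then at most $C\sqrt h\log k$.

Apply the same argument to $p=\cA(p)$, whose source is bounded by $C(1-\tau)^{-1/2}$. Put $b=1-t_{j+1}\ge h$. The terminal term contributes at most $C\sqrt h/b$. Splitting $[t,1]$ at its midpoint, the integral term contributes at most $C\sqrt{h/b}\,\log k$. So the increment of $p$ is at most $Cb^{-1}\sqrt h\log k$.

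For the product $\rho^wp$, use $|p|\le Cb^{-1/2}$ on $I_j$. The term in which $\rho^w$ varies is then covered by the bound on its increment. In the term in which $p$ varies, split according to whether $\rho^w\le h^{-\theta}$. That event costs a factor $h^{-\theta}$. By~\eqref{eq:moments}, its complement contributes at most $Cb^{-1/2}\sqrt h$. Since $\log k\le Ch^{-\theta}$, the lemma follows.\qed

\section{Discussion}\label{sec:discussion}

For diffusions controlled through the drift, regression is a pessimistic benchmark. Control is learnable over all bounded measurable rewards, and with an unknown bounded drift, even though none of these functions can be estimated. The cost is polynomial in the dimension at each fixed accuracy. Our lower bounds show that the degree must grow as the accuracy improves, so function classes remain necessary for high accuracy in high dimension. Several limits and questions remain.
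\begin{itemize}
\item A terminal reward under a pure KL penalty is not smoothed, because the controller can act arbitrarily fast near the final time. By~\eqref{eq:regret}, that case is a regression problem. Theorem~\ref{thm:free} handles terminal rewards because its controls are bounded.
\item Theorems~\ref{thm:modes} and~\ref{thm:width} apply to autoregressive models, but there the state remembers its whole past, and $N(h)$ counts all possible prefixes. A running reward that depends only on the first half of the text acts as a terminal reward. The advantage over regression thus comes from forgetting.
\item The first three theorems count reward observations, and we have not bounded the cost of computing the slow modes of a general model. Theorem~\ref{thm:free} is algorithmic, but it uses an Ornstein--Uhlenbeck reference and loses $\zeta$ in the exponent. We do not know whether it extends to an unknown Lipschitz drift of size $\sqrt d$.
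\end{itemize}

\end{document}
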